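# Understanding How Slowly the Ascent Step of Sharpness-Aware Minimization Can Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for stochastic Sharpness-Aware Minimization (SAM) tie the ascent step size $\rho_t$ to the descent step size $\gamma_t$. Andriushchenko and Flammarion (2022) require $\rho_t=O(\sqrt{\gamma_t})$, and their argument yields last-iterate convergence when $\sum_t\gamma_t\rho_t^2<\infty$. We determine how far this can be relaxed. Under their assumptions, with Robbins–Monro step sizes and non-increasing $\rho_t$, SAM converges on every problem if and only if $\sum_t\gamma_t\rho_t^4<\infty$. Whenever this series diverges, there is a smooth one-dimensional problem on which SAM starts at the global minimizer and sends the training loss to infinity. Bounded iterates do not restore convergence: under a mild regularity condition on the schedule, we construct a counterexample whose losses are strongly convex quadratics outside a compact set. Finally, the exact exponent drops from $4$ to $2$ if SAM may be switched on and off, and rises to $2K+2$ with $K$ ascent steps.

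## 1. Introduction

Sharpness-Aware Minimization (Foret et al., 2021) evaluates each stochastic gradient after an ascent step on the same batch. The resulting direction is a biased estimate of the gradient of the training loss, with a bias of order $\rho_t$. This bias supplies the regularization, so one would like to keep it large. On the other hand, it must in general vanish for the iterates to become stationary.

Andriushchenko and Flammarion (2022) asked which step sizes make SAM converge. They recovered the rates of SGD for $\rho_t=O(\sqrt{\gamma_t})$ and described this scaling as needed for convergence. They also found that decreasing the radius as quickly as the learning rate hurts the test error. It is therefore natural to look for the slowest admissible decay.

Treating the bias as an arbitrary error cannot answer this question, because most of the bias is itself a gradient. What matters is whether the remainder can keep raising the loss. Our contributions are the following:

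- We prove that $\sum_t\gamma_t\rho_t^4<\infty$ is necessary and sufficient for last-iterate convergence, for every non-increasing schedule $\rho_t$ and every batch size.
- We show that the threshold persists with bounded iterates in dimension $12$, for a class of schedules that includes all power laws.
- We prove that the exact condition is $\sum_t\gamma_t\rho_t^2<\infty$ when training may switch between ERM and SAM. Alternating the two methods can diverge on a problem where each converges.
- We prove that the exact condition for $K$ ascent steps is $\sum_t\gamma_t\rho_t^{2K+2}<\infty$.

## 2. Background on the Convergence of SAM

**Related work.** Si and Yun (2023) and Adly and Le (2026) establish error floors for normalized SAM with a constant radius. Khanh et al. (2024) prove asymptotic convergence of deterministic variants. In the stochastic setting, Nam et al. (2023) obtain almost sure convergence under a bounded gradient assumption, and Oikonomou and Loizou (2025) obtain rates under weaker noise assumptions. To our knowledge, no necessary and sufficient condition on a decaying schedule was known for stochastic SAM.

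The closest work to our upper bound is on meta-learning. Mishchenko et al. (2023, Lemma 2 and Theorem 6) show that first-order MAML, which is SAM with a negative inner step, follows the gradient of an averaged Moreau envelope up to a second-order error. For a fixed inner step they deduce a fourth-order floor on the best squared gradient of that envelope, and they also treat several inner steps. We use their approximation with the opposite sign and a varying step, and draw conclusions about the last iterate and the original loss. Compagnoni et al. (2023) also describe the first-order effect of unnormalized SAM by a modified loss.

Our main work is in the matching lower bounds. The bounded example uses a function that is not constant on a curve of critical points (Whitney, 1935), built on a snowflake embedding in the manner of Assouad (1983). The switching example adapts the pulsating ratchets of statistical physics (Reimann, 2002).

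**Algorithm and assumptions.** A *problem* is a training loss $L=\frac1n\sum_{i=1}^n\ell_i$ on $\mathbb R^d$ with $L_*=\inf L>-\infty$ that satisfies the assumptions of Andriushchenko and Flammarion for some $\sigma,\beta>0$:

- **(A1)** $\frac1n\sum_i\|\nabla\ell_i(w)-\nabla L(w)\|^2\le\sigma^2$ for all $w$.
- **(A2)** Each $\nabla\ell_i$ is $\beta$-Lipschitz.

Fix a batch size $b\ge1$. Each batch $I_t$ consists of $b$ fresh independent uniform indices, and $\ell_{I_t}$ is its average loss. We study their unnormalized update
$$
w_{t+1}=w_t-\gamma_tV_t,\qquad V_t=\nabla\ell_{I_t}\big(w_t+\rho_t\nabla\ell_{I_t}(w_t)\big). \tag{1}
$$
The schedules are deterministic, and throughout we assume
$$
\rho_t\ge0,\qquad\gamma_t>0,\qquad \sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty .
$$
We call a schedule *safe* if, for every problem and every $w_0$, almost surely $L(w_t)$ has a finite limit and $\nabla L(w_t)\to0$.

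**The known sufficient condition.** ERM, meaning SGD with $\rho_t=0$, is safe (Bertsekas and Tsitsiklis, 2000). The descent inequality of Andriushchenko and Flammarion (2022, App. C.2) has an error of order $\gamma_t^2+\gamma_t\rho_t^2$. The same classical argument therefore gives safety when $\rho_t\to0$ and $\sum_t\gamma_t\rho_t^2<\infty$.

## 3. Understanding the Decay of the Ascent Step

### 3.1 An Exact Condition for Convergence

**Theorem 1.** *Let $\rho_t$ be non-increasing. The schedule is safe if and only if*
$$
\sum_t\gamma_t\rho_t^4<\infty .
$$
*If the series diverges, then for every $p<1$ there are $C^\infty$ problems with $n=7$ of both of the following kinds.*

1. *In dimension $1$: the only critical point of $L$ is its global minimizer, SAM starts there, and $L(w_t)\to\infty$ with probability at least $p$.*
2. *In dimension $2$: all $\ell_i$ are bounded, and $\limsup_t\|\nabla L(w_t)\|>0$ with probability at least $p$.*

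The proof is in App. A and App. B. Several consequences are worth noting.

- For $\gamma_t\asymp t^{-a}$ and $\rho_t\asymp t^{-\nu}$, the exact condition is $\nu>(1-a)/4$, whereas the known one is $\nu>(1-a)/2$.
- The rule $\rho_t=\gamma_t^\theta$ with $\theta\ge 0$ is safe for all non-increasing $\gamma_t$ exactly when $\theta\ge1/4$. The square root can thus be replaced by a fourth root, and by no smaller power.
- The failures are not caused by large steps. In all our examples, $\beta\sup_t\rho_t$ and $\beta\sup_t\gamma_t$ can be made arbitrarily small.

**A finite-time form.** If $\rho_0\le1/(4\beta)$ and all $\gamma_t\le1/(64\beta)$, the proof gives
$$
\mathbb E L(w_T)\le L(w_0)+\rho_0\|\nabla L(w_0)\|^2+\frac{\sigma^2}{b}\Big(\rho_0+8\beta\sum_{t<T}\gamma_t^2+4\beta^4\sum_{t<T}\gamma_t\rho_t^4\Big). \tag{2}
$$
This limits how much fine-tuning an ERM solution with SAM can raise its training loss. For fixed $b$, the order of the last term is attained. For constant $\gamma$ and small constant $\rho$, our one-dimensional example has a convex analytic $L$, has $\beta,\sigma=O(1)$, starts at $L(w_0)=0$, and satisfies
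$$
\mathbb E L(w_T)\ge\frac{\gamma\rho^4T}{16b^4}-\rho^2 . \tag{3}
$$

**Why the fourth power appears.** Up to an error of order $\rho_t^2$, SAM is SGD on a surrogate loss that decreases when $\rho_t$ decreases. The error can have a constant sign along an arbitrarily long path. It then moves the iterate at speed $\rho_t^2$ up a slope of order $\rho_t^2$, and the loss grows at rate $\rho_t^4$.

### 3.2 Bounded Iterates Do Not Restore Convergence

The iterates in Theorem 1 escape to infinity. One might hope that a confining loss makes any $\rho_t\to0$ sufficient. Under (A1) and (A2), it does not.

**Theorem 2.** *Let $\rho_t$ be non-increasing, with $\sum_t\gamma_t\rho_t^4=\infty$ and*
$$
\log(1/\rho_t)=o\Big(\sum_{k<t}\gamma_k\rho_k^2\Big). \tag{4}
$$
*For every $p<1$ there are a problem with $n=7$, $d=12$ and an initial point with the following properties. Outside a compact set, every $\ell_i$ equals $\lambda\|w\|^2/2$ for the same $\lambda>0$. With probability at least $p$, the iterates are bounded and $\limsup_t\|\nabla L(w_t)\|>0$.*

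The proof is in App. C.

- Condition (4) holds for every power-law schedule with $\sum_t\gamma_t\rho_t^4=\infty$.
- In the construction, the second-order error rotates the iterate around a circle. A narrow helical groove in the loss converts this rotation into slow motion along a Whitney curve. The motion tilts a double well back and forth, so another coordinate falls from one well to the other infinitely often.
- Some failure of Sard's theorem is unavoidable when $\rho_t\to0$. If the critical values of $L$ have empty interior, bounded runs have only critical limit points (Benaïm, 1999, Theorem 5.7 and Proposition 6.4). In particular, such an example cannot be $C^\infty$.

## 4. Understanding Where the Exponent Comes From

### 4.1 Switching Between ERM and SAM

Andriushchenko and Flammarion experiment with a single switch between ERM and SAM. Finitely many switches preserve safety, since Theorem 1 applies after the last one. With infinitely many, the exponent in their descent inequality becomes exact.

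**Theorem 3.** *Let $\bar\rho_t$ be non-increasing. All schedules with $0\le\rho_t\le\bar\rho_t$ are safe if and only if $\sum_t\gamma_t\bar\rho_t^2<\infty$. If the series diverges, then for every $p<1$ there are a deterministic choice $\rho_t\in\{0,\bar\rho_t\}$ and a $C^\infty$ problem with $n=2$, $d=1$ on which $L(w_t)\to\infty$ with probability at least $p$.*

For example, take $\gamma_t=(t+1)^{-0.6}$ and $\bar\rho_t=(t+1)^{-0.15}$. On the problem given by Theorem 3, both ERM and uninterrupted SAM converge almost surely by Theorem 1. Alternating between them makes the loss diverge.

### 4.2 Taking More Ascent Steps

For $K\ge1$, define $K$-step SAM by
$$
u^{(0)}=w_t,\qquad u^{(k+1)}=w_t+\rho_t\nabla\ell_{I_t}(u^{(k)}),\qquad V_t=\nabla\ell_{I_t}(u^{(K)}). \tag{5}
$$
The inner loop is gradient ascent with step $\rho_t$ on $\ell_{I_t}(u)-\|u-w_t\|^2/(2\rho_t)$. The case $K=1$ is (1).

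**Theorem 4.** *A non-increasing schedule is safe for $K$-step SAM if and only if $\sum_t\gamma_t\rho_t^{2K+2}<\infty$. If the series diverges, then for every $p<1$ there is a one-dimensional $C^\infty$ problem on which $L(w_t)\to\infty$ with probability at least $p$.*

For non-increasing schedules, the required decay rate is therefore set by the accuracy of the inner maximization.

## 5. Conclusions

We characterized the non-increasing ascent schedules for which stochastic SAM always converges. The exact exponent is four, twice the one supplied by the standard descent inequality. It persists for confining losses, falls to two under switching, and grows by two with each further ascent step. These results concern the unnormalized update and the behavior of the last iterate, and they do not improve the known rates for the average squared gradient. We leave open whether (4) can be removed from Theorem 2, and what the smallest dimension in that theorem is.

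# Appendix

## Organization of the appendix

- App. A proves sufficiency in Theorems 1, 3 and 4, and the bound (2).
- App. B constructs the examples of Theorem 1 and proves (3).
- App. C proves Theorem 2.
- App. D and App. E construct the examples of Theorems 3 and 4.

We write $\mathbb E_t$ for expectation given $I_0,\dots,I_{t-1}$. A hat marks the ascent point.

## A. Convergence of SAM

Let $\sigma_b^2=\sigma^2/b$. For a function $f$ with $\beta$-Lipschitz gradient and $0<\rho\le1/(4\beta)$, define
$$
f^\rho(w)=\max_u\Big\{f(u)-\frac{\|u-w\|^2}{2\rho}\Big\},\qquad f^0=f .
$$
This function is non-decreasing in $\rho$.

**Auxiliary lemmas.** The first lemma is the ascent version of Lemmas 1 and 2 of Mishchenko et al. (2023).

**Lemma 5.** *The gradient of $f^\rho$ is $2\beta$-Lipschitz, and $f\le f^\rho\le f+\rho\|\nabla f\|^2$. If $V$ is the direction (5) for $f$ at $w$, then at $w$*
$$
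\|\nabla f^\rho-\nabla f\|\le\tfrac43\beta\rho\|\nabla f\|,\qquad
\|V-\nabla f^\rho\|\le\tfrac43(\beta\rho)^{K+1}\|\nabla f\|,\qquad
\|V\|\le\tfrac43\|\nabla f\| .
$$

*Proof.* The maximand is strongly concave. Its maximizer $u$ is the fixed point of the $\beta\rho$-contraction $u\mapsto w+\rho\nabla f(u)$, and $\nabla f^\rho(w)=(u-w)/\rho=\nabla f(u)$. The fixed point is $\frac43$-Lipschitz in $w$, which gives the smoothness claim. The bounds on $f^\rho$ follow by taking $u=w$ and by maximizing the quadratic upper bound on $f$.

Next, $\|\nabla f(u)-\nabla f(w)\|\le\beta\rho\|\nabla f(u)\|$. This gives $\|\nabla f(u)\|\le\frac43\|\nabla f(w)\|$ and the first inequality. The second follows from $\|u^{(K)}-u\|\le(\beta\rho)^K\rho\|\nabla f(u)\|$. The third follows by induction from $\|\nabla f(u^{(k+1)})\|\le\|\nabla f(w)\|+\frac14\|\nabla f(u^{(k)})\|$. ∎

Set $F_\rho=\mathbb E\,\ell_I^\rho$ and $M(w)^2=\mathbb E\|\nabla\ell_I(w)\|^2\le\|\nabla L(w)\|^2+\sigma_b^2$. Averaging Lemma 5 gives
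$$
L\le F_\rho\le L+\rho M^2,\qquad\|\nabla F_\rho-\nabla L\|\le\tfrac43\beta\rho M . \tag{6}
$$

**Lemma 6.** *If $\rho_{t+1}\le\rho_t\le1/(4\beta)$ and $\gamma_t\le1/(64\beta)$, then*
$$
\mathbb E_tF_{\rho_{t+1}}(w_{t+1})\le F_{\rho_t}(w_t)-\frac{\gamma_t}4\|\nabla F_{\rho_t}(w_t)\|^2+\sigma_b^2\gamma_t\big(8\beta\gamma_t+4(\beta\rho_t)^{2K+2}\big).
$$

*Proof.* Write $F=F_{\rho_t}$ and evaluate at $w_t$. By (6), $M\le\|\nabla F\|+M/3+\sigma_b$. Hence $M^2\le\frac92N$, where $N=\|\nabla F\|^2+\sigma_b^2$. Lemma 5 then yields
$$
\mathbb E_t\|V_t\|^2\le8N,\qquad\|\mathbb E_tV_t-\nabla F\|^2\le8(\beta\rho_t)^{2K+2}N .
$$
By smoothness and Young's inequality,
$$
\mathbb E_tF(w_{t+1})\le F(w_t)-\frac{\gamma_t}2\|\nabla F\|^2+\gamma_t\big(4(\beta\rho_t)^{2K+2}+8\beta\gamma_t\big)N .
$$
The bracket is at most $1/4$, and $F_{\rho_{t+1}}\le F$. ∎

Summing Lemma 6 for $K=1$ and applying (6) at both ends proves (2).

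**Sufficiency in Theorems 1 and 4.** Summability and monotonicity force $\rho_t\to0$, so Lemma 6 applies for all large $t$. Its error terms are summable and $F_\rho\ge L_*$. By supermartingale convergence, almost surely $F_{\rho_t}(w_t)$ converges and
$$
\sum_t\gamma_t\|\nabla F_{\rho_t}(w_t)\|^2<\infty . \tag{7}
$$
Since $\|\nabla L\|^2\le2\beta(L-L_*)$, the sequence $M(w_t)$ is bounded. By (6), $L(w_t)$ converges and $\nabla F_{\rho_t}(w_t)-\nabla L(w_t)\to0$.

Moreover, $\mathbb E_t\|V_t\|^2\le B^2$ for all $t$ and some random $0<B<\infty$. The martingale $\sum_t\gamma_t(V_t-\mathbb E_tV_t)$ thus has summable conditional variances, and it converges almost surely.

Suppose $\|\nabla L(w_t)\|\ge2\varepsilon$ for infinitely many $t$, and put $\eta=\varepsilon/(2\beta B)$. For such a $t$, consider all $k\ge t$ with $\sum_{t\le j<k}\gamma_j\le\eta$. They satisfy $\|w_k-w_t\|\le B\eta+o(1)$, so $\|\nabla F_{\rho_k}(w_k)\|\ge\varepsilon/2$ once $t$ is large. These indices contribute at least $\eta\varepsilon^2/4$ to (7). This happens arbitrarily far in the tail, a contradiction. ∎

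**Sufficiency in Theorem 3.** Again $\rho_t\to0$. Since $\|\mathbb E_tV_t-\nabla L(w_t)\|\le\beta\rho_tM(w_t)$, for large $t$ we have
$$
\mathbb E_tL(w_{t+1})\le L(w_t)-\frac{\gamma_t}4\|\nabla L(w_t)\|^2+\sigma_b^2\gamma_t(\beta\gamma_t+\beta^2\rho_t^2).
$$
The preceding argument applies with $L$ in place of $F_{\rho_t}$. ∎

## B. Divergence When $\sum_t\gamma_t\rho_t^4=\infty$

**Two reductions.** Multiplying all losses by $\lambda>0$ has the same effect on the iterates as multiplying both step sizes by $\lambda$. In every lower bound we may therefore assume that $\sup_t\rho_t$ and $\sum_t\gamma_t^2$ are below any constant that does not depend on the schedule. All constants $C$ and $O(\cdot)$ below are independent of the schedule.

Next, let $\xi_t$ be martingale differences with $|\xi_t|\le C$. If $\sum_t\gamma_t^2$ is small enough in terms of $C$ and $p$, Doob's inequality shows that with probability at least $p$,
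$$
\Big|\sum_{t\le j<k}\gamma_j\xi_j\Big|\le\frac1{20}\qquad\text{for all }t\le k. \tag{8}
$$

**The periodic losses.** For $i=1,\dots,7$, let
$$
h_i(x)=h(x+2\pi i/7),\qquad h(x)=\sin x+\tfrac12\sin2x .
$$
These functions sum to zero. Write $g=h'$ and $G=\frac1b\sum_{i\in I}h_i'$. We have
$$
g^2=1+\cos x+\tfrac12\cos2x+\cos3x+\tfrac12\cos4x ,
$$
so the means of $g$, $gg'$, $g^3$ and $g^2g''$ over a period are $0$, $0$, $\frac34$ and $-\frac32$. Averaging over seven equally spaced shifts is exact for trigonometric polynomials of degree at most six. The samples in a batch are independent and centered. Hence, with $c=1/(4b^2)$, at every $x$,
$$
\mathbb EG=\mathbb E[GG']=0,\qquad\mathbb E[G^3]=3c,\qquad\mathbb E[G^2G'']=-6c . \tag{9}
$$
Taylor's formula gives, uniformly in $x$,
$$
\mathbb E\,G\big(x+\rho G(x)\big)=-3c\rho^2+O(\rho^3). \tag{10}
$$

**The slope.** Let $S_t=c\sum_{k<t}\gamma_k\rho_k^2$, which increases to infinity. Define $P(s)=\rho_t^2$ on $[S_t,S_{t+1})$ and $P(s)=\rho_0^2$ for $s<0$. Then $P$ is non-increasing and $\int_0^\infty P=c\sum_t\gamma_t\rho_t^4=\infty$.

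Fix a smooth probability density $\omega$ supported in $[3,4]$, and set $q(s)=\int P(s+u)\omega(u)\,du$. This function is smooth and positive, with $q\le\rho_0^2$ and $|q'|\le C$, and
$$
\int_0^\infty q=\infty,\qquad q(s)\le\rho_t^2\quad\text{whenever }s\ge S_t-3 . \tag{11}
$$

**Auxiliary lemmas.** The first lemma shows that SAM keeps moving against any slope bounded by $cq$.

**Lemma 7.** *Let $\ell_i(x,v)=L(x,v)+h_i(x)$, where $|\partial_xL|\le cq(x)$ and the coordinate $v$ may be absent. If $x_0=0$, then with probability at least $p$,*
$$
x_k-x_t\ge S_k-S_t-1\qquad\text{for all }t\le k .
$$

*Proof.* Let $\xi_t=G(\hat x_t)-\mathbb E_tG(\hat x_t)$, where $G$ uses the batch $I_t$, and work on the event (8). Suppose $x_t\ge S_t-1$. Then $\hat x_t\ge S_t-3$ for every batch. By (11), $|\partial_xL|\le c\rho_t^2$ at both the iterate and the ascent point. In particular, $\hat x_t=x_t+\rho_tG(x_t)+O(\rho_t^3)$. By (10),
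$$
x_{t+1}-x_t\ge\gamma_t\big(3c\rho_t^2-c\rho_t^2-C\rho_t^3-\xi_t\big)\ge S_{t+1}-S_t-\gamma_t\xi_t .
$$
Summing from time $0$ shows by induction that $x_t\ge S_t-1$ always holds. Summing from $t$ to $k$ gives the claim. ∎

To turn slow motion into large gradients, we use a tilted double well. Fix a smooth compactly supported $U$ on $\mathbb R^2$ with
$$
U(a,v)=\frac{v^4}{16}-\frac{3v^2}8-av\qquad\text{for }|a|\le2,\ |v|\le4 .
$$
In this region, $\partial_vU=\phi(v)-a$ with $\phi(v)=(v^3-3v)/4$.

**Lemma 8.** *(i) For small $\gamma,\rho$ and any $a,\hat a\in[-2,2]$, the update $\hat v=v+\rho\,\partial_vU(a,v)$, $v^+=v-\gamma\,\partial_vU(\hat a,\hat v)$ preserves $|v|\le7/2$.*

*(ii) Suppose that $\tau_t\to\infty$, that $\tau_k\ge\tau_t-1/2$ for all $k\ge t$, and that the increments of $\tau_t$ and $v_t$ tend to zero. If $|a_t-\sin\tau_t|\le1/16$ for all $t$, then $\limsup_t|\phi(v_t)-a_t|\ge1/8$.*

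*Proof.* (i) Both displacements are at most $1/2$. If $|v|\ge3$, then $|\hat v|\ge5/2$ and $|\phi(\hat v)|>2$, so the descent step points inward.

(ii) Otherwise, $|\phi(v_t)-\sin\tau_t|<3/16$ for all large $t$. For a large integer $j$, let $t_0$ and $t_3$ be the first times at which $\tau_t$ reaches $2\pi j-\pi/2$ and $2\pi j+\pi/2$. Then $\phi(v_{t_0})<-1/2$ and $\phi(v_{t_3})>1/2$, which means $v_{t_0}<-2$ and $v_{t_3}>2$.

Let $t_1<t_2\le t_3$ be the first times after $t_0$ at which $v_t$ reaches $-1$ and $1$. As $\phi(\mp1)=\pm1/2$, we get $\sin\tau_{t_1}>1/4$ and $\sin\tau_{t_2}<-1/4$. Both $\tau_{t_1}$ and $\tau_{t_2}$ lie in $2\pi j+(-\pi,\pi)$. Therefore $\tau_{t_2}<\tau_{t_1}-1/2$, a contradiction. ∎

**The examples of Theorem 1.** For the first, take
$$
L(x)=c\int_0^xq(u)\tanh u\,du,\qquad\ell_i=L+h_i .
$$
The only critical point of $L$ is its minimizer $0$, and $L(x)\to\infty$ as $x\to\infty$ by (11). Lemma 7 gives $x_t\to\infty$.

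For constant $\rho$, this loss is $c\rho^2\log\cosh x$. The one-step estimate of Lemma 7 then holds at every $x$ and for every $\gamma$. Thus $\mathbb Ex_T\ge c\rho^2\gamma T$, and $\log\cosh x\ge x-1$ gives (3).

For the second example, take $L(x,v)=U(\sin\tau(x),v)$ with $\tau(x)=\varepsilon\int_0^xq$, and start at the origin. For a small constant $\varepsilon$ we have $|\partial_xL|\le cq$. Lemma 7 shows that $\tau_t=\tau(x_t)$ tends to infinity and never falls back by more than $\varepsilon\rho_0^2\le1/2$. All increments are $O(\gamma_t)$. Both parts of Lemma 8 apply, and $\limsup_t|\partial_vL(w_t)|\ge1/8$.

In both examples the Hessians and the $h_i'$ are bounded, so (A1) and (A2) hold. ∎

## C. A Counterexample with Bounded Iterates

We keep the notation of App. B. Condition (4) is preserved by rescaling. The construction uses a large constant $\kappa$ and then a small constant $\varepsilon\le1/\kappa$. Last, $\rho_0$ and $\sum_t\gamma_t^2$ are taken small, in particular so that $\kappa\rho_t,\kappa\gamma_t\le1/4$. The constants $C$, $c_1$ and $O(\cdot)$ do not depend on $\kappa$ or $\varepsilon$.

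### C.1 Construction of the Losses

**A slowly varying width.** By (4), $P(s)\ge e^{-s/2}$ for large $s$. Define
$$
\tilde P(s)=\inf_{u\ge0}e^uP(s+u)\le P(s).
$$
Then $\tilde P(s+u)\le\tilde P(s)\le e^u\tilde P(s+u)$ for $u\ge0$. Considering $u\le s$ and $u\ge s$ separately, and using $P\le1$, shows that $\tilde P(s)\ge P(2s)$ for large $s$. So $\tilde P$ is positive and has a divergent integral.

Redefine $q$ with $\tilde P$ in place of $P$. It still satisfies (11), and now also $-q\le q'\le0$ and $|q''|\le Cq$. For $s\ge-10$, set
$$
\tau(s)=\tfrac12\log\Big(1+2\varepsilon\int_{-10}^sq\Big),\qquad\delta(s)=\sqrt{\varepsilon q(s)}\,e^{-\tau(s)} .
$$
Then $\tau\to\infty$, and
$$
\tau'=\delta^2\le\varepsilon q,\qquad\delta\le e^{-\tau},\qquad-\delta\le\delta'\le0,\qquad|\delta''|\le C\delta . \tag{12}
$$

**A snowflake curve.** With $\mathbf e_0,\dots,\mathbf e_3$ the standard basis of $\mathbb C^4=\mathbb R^8$, let
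$$
\Gamma(\tau)=\sum_{k\ge0}2^{-k/2}e^{\mathrm i2^k\tau}\,\mathbf e_{k\bmod4}.
$$

**Lemma 9.** *If $\Delta$ is the distance from $\tau_1-\tau_2$ to $2\pi\mathbb Z$, then $\sqrt\Delta/C\le\|\Gamma(\tau_1)-\Gamma(\tau_2)\|\le C\sqrt\Delta$.*

*Proof.* Assume $\Delta>0$. The $j$-th terms differ by at most $2^{-j/2}\min(2,2^j\Delta)$, and summing gives the upper bound. Choose $k\ge0$ with $u=2^k\Delta\in(\pi/2,\pi]$. In coordinate $k\bmod4$, the $k$-th terms differ by $2^{-k/2}\cdot2\sin(u/2)$. All other terms in that coordinate contribute at most $2^{-k/2}(2+u)/3$. The concave function $2\sin(u/2)-(2+u)/3$ exceeds $1/5$ at both ends of $[\pi/2,\pi]$. This gives the lower bound. ∎

We use the following case of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). If a function on a compact set $E\subset\mathbb R^m$ satisfies $|f(y)-f(y')|\le C\|y-y'\|^2$, then it has a bounded extension to $\mathbb R^m$ whose gradient is bounded, Lipschitz, and zero on $E$.

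By Lemma 9, this applies to $f(\Gamma(\tau))=\sin\tau$. We regard the extension as a function on $\mathbb R^9$ that ignores the last coordinate.

**The center of the groove.** For $\tau\ge0$, let $Z(\tau)=(\Gamma(\tau),e^{-\tau})\in\mathbb R^9$. This curve is bounded and $\frac12$-Hölder. There is an absolute constant $c_1>0$ such that
$$
\|Z(\tau(s_2))-Z(\tau(s_1))\|\ge8c_1\delta(s_1)\qquad\text{whenever }s_2\ge s_1+1 . \tag{13}
$$
Indeed, (12) gives $\tau(s_2)-\tau(s_1)\ge e^{-2}\delta(s_1)^2$. If this difference is at most $\pi$, Lemma 9 applies. Otherwise, the last coordinates differ by at least $e^{-\tau(s_1)}/2\ge\delta(s_1)/2$.

Define $\zeta(s)=\int Z(\tau(s+\eta u))\,\omega(u)\,du$. On the support of $\omega$, the value $Z(\tau(s+\eta u))$ is within $C\sqrt\eta\,\delta(s)$ of $Z(\tau(s))$. Fix a small absolute constant $\eta$. Differentiating the kernel, whose derivatives integrate to zero, we obtain
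$$
\|\zeta(s)-Z(\tau(s))\|\le c_1\delta(s),\qquad\|\zeta'(s)\|+\|\zeta''(s)\|\le C\delta(s). \tag{14}
$$
By (13) and (14), the closed balls $\bar B(\zeta(s),2c_1\delta(s))$ are disjoint for values of $s$ at distance at least $1$.

**The groove.** Fix a smooth $\chi$ on $\mathbb R^9$, supported in $B(0,2c_1)$ and equal to $\|y\|^2/2$ on $\bar B(0,c_1)$. Fix a smooth $\psi_0$ that is $0$ for $s\le-9$ and $1$ for $s\ge-8$. Set
$$
W(s,z)=\psi_0(s)\,\delta(s)^2\,\chi\Big(\frac{z-\zeta(s)}{\delta(s)}\Big),\qquad D(s,z)=\sum_{j\in\mathbb Z}W(s+2\pi j,z),
$$
with $W=0$ for $s\le-9$. By (12) and (14),
$$
|W|+|\partial_sW|\le C\delta^2,\qquad\|\nabla_zW\|\le C\delta,\qquad\|\nabla^2W\|\le C .
$$
The summands of $D$ have disjoint supports. Hence the partial sums have uniformly bounded Hessians, and they converge in $C^1$ because $\delta\to0$. Thus $D$ is $2\pi$-periodic in $s$ and has a Lipschitz gradient.

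**The losses.** Write $w=(x,z,v)\in\mathbb R^2\times\mathbb R^9\times\mathbb R$ and $x=re^{\mathrm is}$. Let $\Psi$ be a smooth cutoff with compact support in $\{r>0\}$ that equals $1$ near the set
$$
\{|r-1|\le\tfrac12,\ \ \|z\|\le1+\sup\|Z\|,\ \ |v|\le4\}.
$$
Define
$$
\ell_i(w)=\Psi(w)\Big[h_i(s)+\tfrac12(r-1)^2+\kappa D(s,z)+U(f(z),v)\Big]+(1-\Psi(w))\frac{\|w\|^2}2 .
$$
These losses satisfy (A1) and (A2), and equal $\|w\|^2/2$ outside a compact set. We start from $r_0=1$, $s_0=0$, $z_0=\zeta(0)$, $v_0=0$.

### C.2 Analysis of the Iterates

**Lemma 10.** *Consider the planar loss $h_I(s)+\frac12(r-1)^2$ at a point $re^{\mathrm is}$ with $|r-1|\le1/4$. Let $A$ be the component of its SAM direction along $\mathrm ie^{\mathrm is}$. Then $\mathbb EA=-6c\rho^2/r^5+O(\rho^3)$.*

*Proof.* The gradient is $e^{\mathrm is}(r-1+\mathrm iG/r)$. Put $R=r+\rho(r-1)$ and $\mu=\rho/(rR)$. The ascent point has angle $s+\varphi$, where $\tan\varphi=\mu G(s)$, and modulus $R/\cos\varphi$. Hence
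$$
\begin{aligned}
A&=R\tan\varphi-\sin\varphi+\frac{G(s+\varphi)\cos^2\varphi}R\\
&=(R-1)\mu G+\frac{G+\mu GG'+\mu^2(\frac12G^2G''-G^3)}R+O(\rho^3).
\end{aligned}
$$
Take expectations using (9), and use $R=r+O(\rho)$. ∎

**Proof of Theorem 2.** We track the angle $s_t$ as a real number, counting full turns, and write $e_t=z_t-\zeta(s_t)$. We prove by induction that
$$
|r_t-1|\le\tfrac14,\qquad\|e_t\|\le\tfrac12c_1\delta(s_t),\qquad|v_t|\le\tfrac72,\qquad s_t\ge S_t-1 . \tag{15}
$$
Let $A_t$ be the quantity of Lemma 10 at step $t$. Put $\xi_t=(A_t-\mathbb E_tA_t)/r_t$ if (15) has held up to time $t$, and $\xi_t=0$ otherwise. We work on the event (8). The conditions (15) hold at time $0$. Assume they hold up to time $t$.

*Gradients in the groove.* Consider a point with $|r-1|\le1/2$, $|v|\le4$, $s\ge S_t-3$ and $\|e\|\le c_1\delta(s)$, where $e=z-\zeta(s)$. There $\nabla D=\nabla W$, and $z$ is within $2c_1\delta$ of $Z(\tau(s))$, where $\nabla f$ vanishes. Therefore
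$$
f(z)=\sin\tau(s)+O(\delta^2),\qquad\nabla_z\ell_i=\kappa e+O(\delta),\qquad\|\nabla_x(\kappa D)\|\le C\kappa\varepsilon\rho_t^2 . \tag{16}
$$
The last bound uses (11) and (12). In particular, $\|\nabla_x\ell_i\|\le C$.

Write $\delta_t=\delta(s_t)$. By (14) and (16), the ascent point satisfies
$$
\hat s_t=s_t+O(\rho_t),\qquad\hat z_t-\zeta(\hat s_t)=(1+\kappa\rho_t)e_t+O(\rho_t\delta_t).
$$
The latter vector has norm at most $c_1\delta(\hat s_t)$, and $r$ and $v$ move by $O(\rho_t)$. So (16) also holds at the ascent point.

*The first three conditions.* We have $s_{t+1}=s_t+O(\gamma_t)$, and so
$$
e_{t+1}=\big(1-\gamma_t\kappa(1+\kappa\rho_t)\big)e_t+O(\gamma_t\delta_t),\qquad\delta_{t+1}\ge(1-C\gamma_t)\delta_t .
$$
For $\kappa$ large enough, this gives
$$
\|e_{t+1}\|\le\big(\tfrac12c_1(1-\kappa\gamma_t)+C\gamma_t\big)\delta_t\le\tfrac12c_1\delta_{t+1}.
$$
The radius satisfies $r_{t+1}-1=(1-\gamma_t)(r_t-1)+O(\gamma_t\rho_t+\gamma_t^2)$, so $|r_{t+1}-1|\le1/4$. Lemma 8(i) gives $|v_{t+1}|\le7/2$.

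*The angle.* By (16), the groove changes the planar SAM direction by $O(\kappa\varepsilon\rho_t^2)$. Hence
$$
s_{t+1}-s_t=-\gamma_tA_t/r_t+O(\kappa\varepsilon\gamma_t\rho_t^2+\gamma_t^2).
$$
Since $6/r_t^6\ge6(4/5)^6>3/2$, Lemma 10 shows that for small $\varepsilon$ and $\rho_0$,
$$
s_{t+1}-s_t\ge c\gamma_t\rho_t^2-\gamma_t\xi_t-C\gamma_t^2 .
$$
We may assume $C\sum_t\gamma_t^2\le1/2$. Summing and using (8) completes the induction. It also gives $s_k-s_t\ge S_k-S_t-1$ for all $k\ge t$.

*Conclusion.* By (15), the iterates are bounded. The sequence $\tau_t=\tau(s_t)$ tends to infinity and falls back by at most $\sup\delta^2\le1/2$. By (16), $a_t=f(z_t)$ is within $1/16$ of $\sin\tau_t$. All increments are $O(\gamma_t)$, and $\partial_vL(w_t)=\phi(v_t)-a_t$. Lemma 8(ii) gives $\limsup_t\|\nabla L(w_t)\|\ge1/8$. Undoing the rescaling multiplies all losses by some $\lambda>0$. ∎

## D. Divergence Under Switching

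**Lemma 11.** *Let $x_{t+1}=x_t+\gamma_t(m_t-\xi_t)$, with increments of size at most $1/20$ and with (8) in force. Let $B-A\ge1$ and $a>0$. Suppose that for $t'\le t<t''$ we have $m_t\ge a$ whenever $x_t\in[A,B]$. If $x_{t'}\ge A+1/20$ and $a\sum_{t'\le t<t''}\gamma_t\ge B-A$, then $x_t\ge A$ for $t'\le t\le t''$, and $x_{t''}\ge B-1/10$.*

*Proof.* We show by induction that $x_k\ge\min(B-1/10,\ A+a\sum_{t'\le t<k}\gamma_t)$. If no iterate with index in $[t',k)$ exceeds $B$, sum the recursion from $t'$. Otherwise, let $j$ be the last such index. Then $x_{j+1}\ge B-1/20$, and we sum from $j+1$. ∎

**The schedule.** Assume $\sum_t\gamma_t\bar\rho_t^2=\infty$, and rescale so that $\bar\rho_0$ and $\sum_t\gamma_t^2$ are small. Fix a small $\varepsilon$ depending on $b$, and let $N=10/\varepsilon$. Put $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with
$$
\bar\rho_t\sum_{t_j\le k<t}\gamma_k\ge N .
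$$
We call $[t_j,t_{j+1})$ block $j$.

Set $u_t=1/\bar\rho_{t_j}+N^{-1}\sum_{t_j\le k<t}\gamma_k$. In block $j$ we have $\bar\rho_t\le2/u_t$ and $u_{t+1}\le2u_t$. Therefore
$$
\sum_{t_j\le t<t_{j+1}}\gamma_t\bar\rho_t^2\le8N\sum_{t_j\le t<t_{j+1}}\Big(\frac1{u_t}-\frac1{u_{t+1}}\Big)\le8N\bar\rho_{t_j}.
$$
This bound would also hold for an infinite block. So every block is finite, and $\sum_j\bar\rho_{t_j}=\infty$.

Let $a_j=\varepsilon\bar\rho_{t_{j+1}}$. These numbers are non-increasing, and $\sum_ja_j=\infty$. In block $j$ we have $a_j\le\varepsilon\bar\rho_t$ and $a_j\sum\gamma_t\ge10$. Since $a_j\gamma_t\le1/2$, the block splits into two consecutive parts, each with $a_j\sum\gamma_t\ge9/2$. Use $\rho_t=0$ in the first part and $\rho_t=\bar\rho_t$ in the second.

**The problem.** Fix a smooth $2\pi$-periodic function $\psi$ that vanishes near $-1$, equals $-1$ on $[-1/2,4]$, and has integral $1$ over a period. Let $L=0$ on $(-\infty,-1]$ and
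$$
L'(x)=a_j\psi(x)\quad\text{on }[2\pi j-1,\ 2\pi(j+1)-1],\qquad j\ge0 .
$$
Then $L$ is smooth and bounded below, and $L(x)\to\infty$ as $x\to\infty$. The losses $\ell_\pm(x)=L(x)\pm4\cos(x/2)$ satisfy (A1) and (A2). The batch noise $G=\ell_I'-L'$ has $\mathbb EG=0$ and $\mathbb E[GG']=(\sin x)/b$.

**Proof of divergence in Theorem 3.** Start at $x_0=0$. Let $m_t=-\mathbb E_tV_t$ and $\xi_t=V_t-\mathbb E_tV_t$, and work on the event (8). We show by induction that $x_{t_j}\ge2\pi j-0.35$.

In the ERM part of block $j$, we have $m_t=a_j$ on $2\pi j+[-1/2,4]$. By Lemma 11, this part ends with $x\ge2\pi j+3.9$.

In the SAM part, consider the interval $2\pi j+[7/2,\ 2\pi-1/4]$. On it, $-\sin x\ge1/5$, and $|L'|\le Ca_j$ at both the iterate and the ascent point. For small $\varepsilon$ and $\bar\rho_0$,
$$
m_t=-\frac{\bar\rho_t}b\sin x_t+O(\bar\rho_t^2+a_j)\ge\bar\rho_t\Big(\frac1{5b}-C\bar\rho_0-C\varepsilon\Big)\ge a_j .
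$$
By Lemma 11, the block ends with $x\ge2\pi(j+1)-0.35$, which completes the induction. The lemma also gives $x_t\ge2\pi j-1/2$ throughout block $j$. Hence $x_t\to\infty$ and $L(x_t)\to\infty$. ∎

## E. Divergence of $K$-Step SAM

Here constants may depend on $K$ and $b$. We first extend (10).

**Lemma 12.** *There are a trigonometric polynomial $h$, an integer $n$ and $J>0$ such that the losses $h_i(x)=h(x+2\pi i/n)$ sum to zero and their direction (5) satisfies $\mathbb EV=-J\rho^{K+1}+O(\rho^{K+2})$, uniformly in $x$.*

*Proof.* Let $h$ have mean zero, and define $g$ and $G$ from it as in App. B. Take $n>(K+2)\deg h$. The expectation of a product of at most $K+2$ factors $G$ or $G'$ is then the same as for independent uniform shifts $\theta_1,\dots,\theta_b\in[0,2\pi]$. In particular, it does not depend on $x$.

Let $u$ solve $u=x+\rho G(u)$. Lagrange's inversion formula gives
$$
G(u)=\sum_{k=0}^{K+1}\frac{\rho^k}{(k+1)!}\,\partial_x^k\big(G^{k+1}\big)+O(\rho^{K+2}),
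$$
so $\mathbb EG(u)=O(\rho^{K+2})$. Also $u-u^{(0)}=\rho G+O(\rho^2)$ and $u-u^{(k+1)}=\rho(G'+O(\rho))(u-u^{(k)})$. Therefore
$$
\mathbb EG(u^{(K)})=-J\rho^{K+1}+O(\rho^{K+2}),\qquad J=\mathbb E\big[G\,(G')^{K+1}\big].
$$

It remains to make $J$ positive. By symmetry among the samples of the batch,
$$
J=\frac1{2\pi}\int_0^{2\pi}g\,Q(g'),\qquad Q(y)=\mathbb E\Big(\frac{y+g'(\theta_2)+\dots+g'(\theta_b)}b\Big)^{K+1}.
$$
First allow $g$ to be periodic and piecewise linear with mean zero. Let $g'$ take $K+2$ distinct values $y_j$, summing to zero, on intervals of equal length. The polynomial $Q$ has degree $K+1\ge2$ and does not depend on the order of these values.

Let $\bar Q$ be the average of the $Q(y_j)$. The vectors $(y_j,Q(y_j)-\bar Q)$ sum to zero. They are not all collinear, since $Q$ cannot agree with an affine function at $K+2$ points. Order them by angle. The closed curve with velocity $(g',Q(g')-\bar Q)$ then traverses a nondegenerate convex polygon counterclockwise. Its area is $\int g\,(Q(g')-\bar Q)=2\pi J$, so $J>0$.

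The Fejér means of $g$ converge uniformly, and their derivatives converge in $L^{K+1}$. Hence $J>0$ for one of them, and we take $h$ to be its mean-zero primitive. ∎

**Proof of divergence in Theorem 4.** Repeat the one-dimensional construction of App. B with these $h_i$, with $c=J/3$, and with $\rho_t^{K+1}$ in place of $\rho_t^2$. Then $\int_0^\infty P=c\sum_t\gamma_t\rho_t^{2K+2}=\infty$.

If $x_t\ge S_t-1$, all ascent points lie above $S_t-3$, where $|L'|\le c\rho_t^{K+1}$. Adding $L$ to the losses therefore changes $u^{(K)}$ by $O(\rho_t^{K+2})$. By Lemma 12,
$$
x_{t+1}-x_t\ge c\gamma_t\rho_t^{K+1}-\gamma_t\xi_t
$$
for bounded martingale differences $\xi_t$. On the event (8), the induction of Lemma 7 gives $x_t\to\infty$, and hence $L(x_t)\to\infty$. ∎
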